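# Gossip and Decentralized Stochastic Optimization with Polylogarithmic Communication

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how much data the nodes of a fixed network must exchange to carry out $T$ steps of gossip averaging. With a compression operator of quality $\omega\le1$, existing gossip schemes send on the order of $\sqrt T/\omega$ messages per node or more, even with acceleration.

We (i) propose Forest-Gossip, which lets every node compute *all* of its first $T$ gossip iterates to accuracy $\epsilon$ after sending $\mathcal O(\omega^{-1}\log^4T\log^2(1/\epsilon))$ compressed messages. This holds for every symmetric gossip matrix and every contractive compression operator, with no dependence on the number of nodes or the spectral gap. We (ii) show that for sparse messages and a known topology the computation takes $\tilde{\mathcal O}(\sqrt T+1/\omega)$ rounds, so compression by a factor up to $\sqrt T$ costs only logarithmic factors in time. We (iii) derive Forest-SGD, which solves graph-regularized stochastic optimization problems with $\tilde{\mathcal O}(\sqrt\kappa/\omega)$ messages per node, where $\kappa$ is the local condition number. The main tool is a new linearly convergent solver for Laplacian systems that averages over random spanning forests.

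## 1 Introduction

Decentralized learning methods share information by *gossip*. Each of $n$ nodes holds a vector $\mathbf x_i\in\mathbb R^d$ and repeatedly replaces it by a weighted average over its neighborhood. For $X=[\mathbf x_1,\dots,\mathbf x_n]$ and a symmetric gossip matrix $W$, the iterates are
$$X^{(t)}:=XW^t,\qquad t=0,1,\dots,T. \tag{1}$$
We ask how much a node has to transmit in order to learn its column of (1).

**Communication Compression.** Koloskova, Stich and Jaggi (2019) showed with Choco-Gossip that gossip can converge linearly under arbitrarily strong compression. Smaller messages, however, need not mean less data. In their ring experiment, random sparsification by a factor of 100 slowed consensus by the same factor. Later guarantees share this feature: they replace each multiplication by $W$ with at least $1/\omega$ compressed messages. Acceleration reduces the number of multiplications from $T$ to about $\sqrt T$, and no polynomial iteration does better in general. We show that $\sqrt T$ limits only the *latency* of gossip. The *volume* can be polylogarithmic in $T$.

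**Decentralized Communication.** The limit $t\to\infty$ is a special case. All nodes then want the same vector, and they can sum their inputs along a spanning tree. Before that limit they want different vectors. On a ring, for instance, $W^t$ has about $n/\sqrt t$ eigenvalues of constant size, so there is no single sum to aggregate. This local averaging is what matters on large or poorly connected networks (Vogels et al., 2022).

**Decentralized Optimization.** The corresponding optimization problem is
$$f_\lambda^\star:=\min_{X\in\mathbb R^{d\times n}}\Big[f_\lambda(X):=\frac1n\sum_{i=1}^nf_i(\mathbf x_i)+\frac{\lambda}{2n}\sum_{i<j}w_{ij}\|\mathbf x_i-\mathbf x_j\|^2\Big]. \tag{2}$$
For finite $\lambda>0$ this is a standard model of personalized learning (Vanhaesebrouck et al., 2017; Sadiev et al., 2022). As $\lambda\to\infty$ it becomes the problem of training one common model.

**Contributions.**

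- We show that the whole trajectory (1) can be computed with $\mathcal O(\omega^{-1}\log^4T\log^2(1/\epsilon))$ compressed messages per node, on every network (Theorem 4). This is an exponential improvement in $T$ over Chebyshev acceleration. It rests on a solver that halves the squared error in a linear system with matrix $I+\tau(I-W)$ by averaging over $\mathcal O(\log^2\tau)$ random forests (Theorem 3).
- We show that the paths of a random forest can be replaced by paths of length $\tilde{\mathcal O}(\sqrt\tau)$ with logarithmic congestion. For sparse messages and known $W$, this gives $\tilde{\mathcal O}(\sqrt T+1/\omega)$ rounds. Nodes that know only their own weights can achieve $\tilde{\mathcal O}(T+1/\omega)$ rounds (Theorem 6).
- We solve (2) at the centralized statistical rate with $\tilde{\mathcal O}(\sqrt\kappa/\omega)$ messages per node, for every graph and every $\lambda$ (Theorem 7).

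Throughout, $\tilde{\mathcal O}$ hides polylogarithmic factors in the problem parameters and the accuracy.

## 2 Related Work

**Accelerated Gossip.** Polynomial acceleration underlies the optimal decentralized methods of Scaman et al. (2017), the finite-time gossip of Berthier et al. (2020), and distributed graph filtering (Shuman et al., 2018). Sadiev et al. (2022) give a round-optimal method for (2). These methods send a full vector in every round.

**Gossip with Compression.** Choco-Gossip reaches consensus with $\mathcal O(\delta^{-2}\omega^{-1}\log(1/\epsilon))$ messages per node, where $\delta$ is the spectral gap. Toghani and Uribe (2022) added momentum for mild compression. Yang et al. (2026b) obtained $\tilde{\mathcal O}(\delta^{-1/2}\omega^{-1})$ for arbitrary compression, which is the bound $\sqrt T/\omega$ at $T=1/\delta$. We use two ideas from this literature: variables that neighbors know exactly because they are sums of transmitted messages (Koloskova et al., 2019), and repeated compression of a residual (Huang et al., 2022). Spanning-tree methods such as RelaySum (Vogels et al., 2021) address the global average.

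**Random Spanning Forests.** The connection between forests and Laplacian resolvents is due to Chebotarev and Shamis (1997); see also Wilson (1996) and Avena and Gaudillière (2018). The closest work to ours is Pilavcı et al. (2021). They introduced averaging over a random forest as an unbiased estimator of the resolvent and computed its variance (Lemma 1 below). Their estimator needs on the order of $1/\epsilon^2$ forests, and they name multilevel schemes and preconditioning as future work. Fanuel and Bardenet (2022) use forests to build sparsifiers, whose linear systems must still be solved. We obtain linear convergence from the averages themselves.

**Laplacian Solvers.** Nearly linear time solvers go back to Spielman and Teng (2004). Chains of doubling time scales appear in Peng and Spielman (2014), and preconditioners that work in expectation in Cohen et al. (2014). Orecchia et al. (2012) reduce the heat kernel to a few resolvents, and we use a variant of this reduction. Distributed solvers (Forster et al., 2021; Anagnostides et al., 2022) also go beyond polynomial iterations. They carry overheads of $n^{o(1)}$, and their running times depend on global parameters of the network.

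## 3 Gossip Averaging with Polylogarithmic Communication

Sections 3.1–3.3 describe the setting and the known ingredients. The new algorithm follows in Section 3.4.

### 3.1 Gossip Algorithms

**Definition 1** (Gossip matrix). A gossip matrix is a symmetric $W\in[0,1]^{n\times n}$, $n\ge2$, with $W\mathbf 1=\mathbf 1$. Nodes $i$ and $j$ are neighbors if $w_{ij}>0$. We write
$$\Lambda:=I-W,\qquad K_\tau:=(I+\tau\Lambda)^{-1}\ \ (\tau>0),\qquad \delta:=1-\|W-\tfrac1n\mathbf 1\mathbf 1^\top\|_2 .$$

Thus $0\preceq\Lambda\preceq2I$ and $0\prec K_\tau\preceq I$. We do not require $\delta>0$. For $A\succeq0$ let $\|X\|_A^2:=\operatorname{tr}(XAX^\top)$.

A linear scheme with $r$ multiplications by $W$ applies a polynomial of degree $r$. By Markov's inequality for polynomials, approximating $x^T$ on $[0,1]$ to a small constant error requires $r=\Omega(\sqrt T)$. Table 1 compares the resulting costs with ours.

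| scheme | messages per node | rounds |
|---|---|---|
| plain gossip | $\mathcal O(T/\omega)$ | $\mathcal O(T/\omega)$ |
| Chebyshev acceleration | $\tilde{\mathcal O}(\sqrt T/\omega)$ | $\tilde{\mathcal O}(\sqrt T/\omega)$ |
| Forest-Gossip, local knowledge | $\tilde{\mathcal O}(1/\omega)$ | $\tilde{\mathcal O}(T+1/\omega)$ |
| Forest-Gossip, $W$ known | $\tilde{\mathcal O}(1/\omega)$ | $\tilde{\mathcal O}(\sqrt T+1/\omega)$ |

*Table 1: Cost of computing $XW^T$ with messages of $\omega d$ coordinates. The third scheme also sends $\tilde{\mathcal O}(T)$ control bits per node, independently of $d$.*

### 3.2 Gossip with Compressed Communication

We adopt the compression model of Koloskova et al. (2019), which includes $\operatorname{top}_k$, $\operatorname{rand}_k$ and rescaled random quantization.

**Assumption 1** (Compression operator). For some $\omega\in(0,1]$, the possibly random map $Q\colon\mathbb R^d\to\mathbb R^d$ satisfies $\mathbb E\|Q(\mathbf x)-\mathbf x\|^2\le(1-\omega)\|\mathbf x\|^2$ for all $\mathbf x$. Each call uses fresh randomness.

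A *message* is one output of $Q$, broadcast to the sender's neighbors. To send $\mathbf x$ with precision $\eta\in(0,1)$, a node starts from $\hat{\mathbf x}=\mathbf 0$ and repeats the following $\lceil2\omega^{-1}\ln(1/\eta)\rceil$ times: it broadcasts $Q(\mathbf x-\hat{\mathbf x})$ and adds this message to $\hat{\mathbf x}$. Sender and receivers then hold the same vector $Q_\eta(\mathbf x):=\hat{\mathbf x}$, and
$$\mathbb E\|Q_\eta(\mathbf x)-\mathbf x\|^2\le\eta^2\|\mathbf x\|^2. \tag{3}$$

### 3.3 Averaging over Random Forests

**Definition 2** (Random forest). In a rooted spanning forest, every node is a root or has a neighbor as its parent, and there are no cycles. Under the distribution $\mathcal F_\tau$, a forest has probability proportional to
$$\prod_{i\text{ not a root}}\tau\,w_{i,\operatorname{parent}(i)}.$$

For a forest $\Phi$, let $P_\Phi$ be the orthogonal projection that averages within each tree. Computing $ZP_\Phi$ costs each node at most two vectors, however large the trees are.

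**Lemma 1** (Pilavcı et al., 2021). *For $\Phi\sim\mathcal F_\tau$ and $Z\in\mathbb R^{d\times n}$,*
$$\mathbb EP_\Phi=K_\tau,\qquad \mathbb E\|Z(P_\Phi-K_\tau)\|_F^2=\tau\|ZK_\tau\|_\Lambda^2 .$$

*Proof.* As $W$ is symmetric, the root of each tree is uniform given the unrooted forest. So $(P_\Phi)_{ij}$ is the conditional probability that $j$ is the root of $i$. The unconditional probability is $(K_\tau)_{ij}$ (Appendix A). Since $P_\Phi^2=P_\Phi$, we get $\mathbb E(P_\Phi-K_\tau)^2=K_\tau-K_\tau^2=\tau K_\tau\Lambda K_\tau$. ∎

We write $\operatorname{Avg}_\eta(Z,\Phi)$ for the compressed version of $ZP_\Phi$. Each node adds the vectors received from its children to $\mathbf z_i$ and sends $Q_\eta$ of the sum to its parent. A root divides its sum by the size of its tree and takes this as its output. Every node then broadcasts $Q_\eta$ of its output, and its children take that vector as their output.

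The forests do not depend on the data. Nodes that know $W$ and share a random seed generate them without communication. Section 3.6 treats nodes that know only their own weights.

### 3.4 Proposed Method

We first compute $XK_\tau$. That is, we solve $YM=X$ for $M:=I+\tau\Lambda$.

A forest from $\mathcal F_\tau$ gives an unbiased estimate, but this estimate jumps at the boundaries of the trees. Multiplication by $M$ amplifies the jumps by a factor of order $\tau$, so correcting the residual with further such forests can diverge. We remove the jumps by averaging over finer and finer forests, while feeding the input back in so that no bias arises.

Let
$$\ell:=\lceil\log_2(2+2\tau)\rceil,\qquad m:=24\ell,\qquad \tau_j:=2^{-j}\tau .$$
For an input $R\in\mathbb R^{d\times n}$, set $V_{-1}:=0$ and
$$Z_j:=(1-2^{-j})V_{j-1}+2^{-j}R,\qquad V_j:=Z_j\bar P_j,\qquad j=0,\dots,\ell-1, \tag{4}$$
where $\bar P_j$ is the mean of $P_\Phi$ over $m$ fresh independent forests from $\mathcal F_{\tau_j}$.

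**Lemma 2.** *For $U:=RK_\tau$, the recursion (4) satisfies $\mathbb E\|V_{\ell-1}-U\|_M^2\le\frac14\|U\|_M^2$.*

*Proof.* Abbreviate $K_j:=K_{\tau_j}$ and $D:=\|U\|_\Lambda^2$. Let $E_j:=V_j-U$ for $j\ge0$ and $E_{-1}:=0$. From $R=U+\tau U\Lambda$ we get $(1-2^{-j})U+2^{-j}R=UK_j^{-1}$. Hence, for all $j\ge0$,
$$Z_jK_j=U+(1-2^{-j})E_{j-1}K_j,\qquad E_j=(1-2^{-j})E_{j-1}K_j+N_j,$$
where $N_j:=Z_j(\bar P_j-K_j)$ has mean zero given the earlier levels. In particular $\mathbb EE_j=0$.

We measure the error in a norm that gets stronger with each level:
$$a_j:=\mathbb E\|E_j\|^2_{\Lambda K_{j+1}}.$$
The matrices $\Lambda$ and $K_j$ commute, and $\Lambda K_j^2\preceq\Lambda K_j$. Therefore $\mathbb E\|E_{j-1}K_j\|_\Lambda^2\le a_{j-1}$. Lemma 1 and $\mathbb EE_{j-1}=0$ give
$$\mathbb E\|N_j\|_F^2=\frac{\tau_j}m\,\mathbb E\|Z_jK_j\|_\Lambda^2\le\frac{\tau_j}m(D+a_{j-1}). \tag{5}$$
Apply $\Lambda K_{j+1}\preceq\Lambda$ to the first term of $E_j$ and $\Lambda K_{j+1}\preceq(2/\tau_j)I$ to the second. The cross term has mean zero, so
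$$a_j\le a_{j-1}+\frac2m(D+a_{j-1}),\qquad\text{and thus}\qquad D+a_j\le\Big(1+\frac2m\Big)^{j+1}D .$$

Let $c:=(1+2/m)^\ell-1\le e^{1/12}-1<\frac1{10}$. As $\tau_\ell\le\frac12$, we have $K_\ell\succeq\frac12I$, so $\mathbb E\|E_{\ell-1}\|_\Lambda^2\le2a_{\ell-1}\le2cD$. Moreover, by (5),
$$\mathbb E\|E_{\ell-1}\|_F^2\le\sum_{j<\ell}\mathbb E\|N_j\|_F^2\le\frac\tau m\sum_{j<\ell}\Big(1+\frac2m\Big)^jD=\frac{c\tau D}2 .$$
Together, $\mathbb E\|E_{\ell-1}\|_M^2\le\frac52c\tau D\le\frac14\|U\|_M^2$. ∎

Algorithm 1 applies (4) to the current residual, with compressed messages. The update in line 6 is compressed *before* it is applied. All neighbors therefore know it exactly, and $R^{(s)}=X-Y^{(s)}M$ holds without error.

> **Algorithm 1** Forest-Gossip$(X,\tau,S)$
>
> **Initialize** $Y^{(0)}:=0$, $R^{(0)}:=X$, $\eta:=1/(270\,\ell(1+\tau)^2)$.
>
> 1. **for** $s=0,\dots,S-1$, starting from $V:=0$, **do**
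> 2. &emsp;**for** $j=0,\dots,\ell-1$ **do**
> 3. &emsp;&emsp;$Z:=(1-2^{-j})V+2^{-j}R^{(s)}$
> 4. &emsp;&emsp;draw independent forests $\Phi_1,\dots,\Phi_m\sim\mathcal F_{\tau_j}$
> 5. &emsp;&emsp;$V:=\frac1m\sum_{r=1}^m\operatorname{Avg}_\eta(Z,\Phi_r)$
> 6. &emsp;every node $i$ broadcasts $\mathbf q_i:=Q_\eta(\mathbf v_i)$
> 7. &emsp;$\mathbf y_i^{(s+1)}:=\mathbf y_i^{(s)}+\mathbf q_i$
> 8. &emsp;$\mathbf r_i^{(s+1)}:=\mathbf r_i^{(s)}-\mathbf q_i-\tau\sum_jw_{ij}(\mathbf q_i-\mathbf q_j)$
> 9. **return** $Y^{(S)}$

Each node stores a constant number of vectors.

### 3.5 Convergence Analysis for Forest-Gossip

**Theorem 3.** *Under Assumption 1, for every gossip matrix and every $\tau>0$, Algorithm 1 converges linearly:*
$$\mathbb E\|Y^{(S)}-XK_\tau\|_M^2\le2^{-S}\|XK_\tau\|_M^2\le2^{-S}\|X\|_F^2 .$$
*Each node sends $\mathcal O(\omega^{-1}\log^3(2+\tau))$ messages per iteration.*

The proof is in Appendix B. Since $M\succeq I$, the bound also controls the Frobenius error.

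A few powers of one resolvent determine the gossip iterates on a whole interval $[t,2t]$. This leads to our main result, proved in Appendix C.

**Theorem 4.** *Let $W$ be any gossip matrix, let $Q$ satisfy Assumption 1, and let $T\ge2$ and $\epsilon\in(0,\frac12]$. There is a protocol in which each node sends*
$$\mathcal O\Big(\frac1\omega\,\log^4T\,\log^2\frac1\epsilon\Big)$$
*messages, after which it can compute its columns of matrices $\tilde X^{(0)},\dots,\tilde X^{(T)}$ with*
$$\mathbb E\|\tilde X^{(t)}-XW^t\|_F^2\le\epsilon^2\|X\|_F^2\qquad\text{for every }t\le T .$$
*If only $XW^T$ is required, $\log^4T$ can be replaced by $\log^3T$.*

Symmetry cannot be dropped. If $W$ is the cyclic shift on a ring with $2T$ nodes, then $T$ different vectors must pass from one half of the ring to the other over two links.

**Remark 5** (Laplacian systems). The Laplacian of any weighted graph is a multiple of some $\Lambda$. Let $d=1$, let $\mathbf b\perp\mathbf 1$ be a row vector, and suppose $\Lambda\succeq\lambda_0I$ on $\mathbf 1^\perp$. Run Algorithm 1 on $\mathbf b$ without compression, with $\tau=1/(\epsilon\lambda_0)$. On $\mathbf 1^\perp$ we have $(1-\epsilon)\Lambda^+\preceq\tau K_\tau\preceq\Lambda^+$, so Theorem 3 gives
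$$\big(\mathbb E\|\tau Y^{(S)}-\mathbf b\Lambda^+\|_\Lambda^2\big)^{1/2}\le(2^{-S/2}+\epsilon)\,\|\mathbf b\Lambda^+\|_\Lambda .$$
A forest from $\mathcal F_\tau$ is a random spanning tree of the graph with one extra vertex, joined to all nodes with weight $1/\tau$. Anari et al. (2021) sample such trees in nearly linear time, up to polynomially small total variation error, without solving linear systems. For polynomially bounded weights, this yields a nearly linear time Laplacian solver that uses no sparsifiers, low-stretch trees or matrix concentration.

### 3.6 Number of Communication Rounds

For general $Q$, few messages do not imply few rounds. If $Q$ returns its input with probability $\omega$ and zero otherwise, information moves along a ring at speed $\omega$ (cf. Yang et al., 2026a). Sparse messages, in contrast, can be pipelined.

In this section, a node may broadcast $k$ coordinates per round and hears all its neighbors. This is the budget of Choco-Gossip with $\operatorname{top}_k$, and we set $\omega=k/d$. Vectors are sent exactly, in $\lceil1/\omega\rceil$ blocks, so the error bounds above continue to hold.

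**Theorem 6.** *Let $\Phi\sim\mathcal F_\tau$.*

*(a) If the nodes know $W$ and share a random seed, they can compute $ZP_\Phi$ in an expected number of*
$$\mathcal O\Big(\log^2n\,\Big(\sqrt{1+\tau}\,\log\big(n(1+\tau)\big)+\frac1\omega\Big)\Big)$$
*rounds, with each node sending $\mathcal O(\omega^{-1}\log^2n)$ messages.*

*(b) Suppose each node knows only $n$, its index and its row of $W$. Let $\alpha\in(0,1)$ and $H:=\lceil(1+\tau)\ln(n/\alpha)\rceil$. With probability at least $1-\alpha$, the nodes sample $\Phi$ and compute $ZP_\Phi$ in $\mathcal O(H+1/\omega)$ rounds. Each node sends $\mathcal O(1/\omega)$ messages, and $\mathcal O(\log(nH))$ control bits per round.*

*Consequently, the protocol of Theorem 4 takes $\tilde{\mathcal O}(\sqrt T+1/\omega)$ expected rounds in case (a), and $\tilde{\mathcal O}(T+1/\omega)$ rounds with high probability in case (b).*

The proof is in Appendix D. The difficulty in (a) is that the trees can have depth of order $\tau$, so the data must take other routes. Neither term in (a) can be avoided: on a ring, $\mathbf x_i^{(T)}$ puts constant weight on inputs at distance $\Omega(\sqrt T)$, and sending a single vector takes $1/\omega$ rounds.

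## 4 Decentralized Stochastic Optimization

We now turn to problem (2) with $f_i(\mathbf x)=\mathbb E_{\xi_i\sim\mathcal D_i}F_i(\mathbf x,\xi_i)$. The distributions $\mathcal D_i$ may differ arbitrarily.

### 4.1 Proposed Scheme for Decentralized Optimization

Forest-SGD is Nesterov's (2004) method with growing mini-batches, preconditioned by Algorithm 1. Below, $L$ and $\mu$ are the smoothness and strong convexity constants of the $f_i$, and $\kappa:=L/\mu$.

> **Algorithm 2** Forest-SGD
>
> **Input:** common starting point $\mathbf x^{(0)}$, parameter $\nu\in[\mu,L]$, sample budget $T$, number of iterations $N\le T/2$.
>
> **Initialize** $X^{(0)}=Z^{(0)}:=\mathbf x^{(0)}\mathbf 1^\top$, $\tau:=\lambda/\nu$, $\theta:=\kappa^{-1/2}$, $S:=\lceil\log_2(40\kappa^2)\rceil$.
>
> 1. **for** $s=0,\dots,N-1$ **do**
> 2. &emsp;$Y:=(X^{(s)}+\theta Z^{(s)})/(1+\theta)$
> 3. &emsp;every node $i$ draws $b_s:=\lceil\frac{\theta T}8(1-\frac\theta4)^{N-1-s}\rceil$ samples $\xi_{i,r}$
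> 4. &emsp;$\mathbf g_i:=\frac1{b_s}\sum_r\nabla F_i(\mathbf y_i,\xi_{i,r})+\lambda\sum_jw_{ij}(\mathbf y_i-\mathbf y_j)$
> 5. &emsp;$D:=\text{Forest-Gossip}([\mathbf g_1,\dots,\mathbf g_n],\tau,S)$
> 6. &emsp;$X^{(s+1)}:=Y-\frac1LD$
> 7. &emsp;$Z^{(s+1)}:=(1-\theta)Z^{(s)}+\theta Y-\frac\theta\mu D$

Only line 5 communicates. Each column of $D$ is a sum of broadcast messages, so every node knows the iterates of its neighbors exactly and can evaluate line 4.

### 4.2 Convergence Analysis for Forest-SGD

**Assumption 2.** Each $f_i$ is $L$-smooth and $\mu$-strongly convex. Samples are independent, and $\nabla F_i(\mathbf x,\xi_i)$ has mean $\nabla f_i(\mathbf x)$ and variance at most $\sigma_i^2$. We write
$$\bar\sigma_\tau^2:=\frac1n\sum_{i=1}^n(K_\tau)_{ii}\,\sigma_i^2 .$$

**Theorem 7.** *Under Assumptions 1 and 2, Algorithm 2 uses at most $T$ samples per node and satisfies*
$$\mathbb Ef_\lambda(X^{(N)})-f_\lambda^\star\le\frac{64\,\bar\sigma_\tau^2}{\mu T}+2\exp\Big(-\frac N{2\sqrt\kappa}\Big)\big(f_\lambda(X^{(0)})-f_\lambda^\star\big).$$
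*Each node sends $\mathcal O\big(N\omega^{-1}\log(2\kappa)\log^3(2+\tau)\big)$ messages.*

The proof is in Appendix E. The second term is negligible after $N=\tilde{\mathcal O}(\sqrt\kappa)$ iterations, that is, after $\tilde{\mathcal O}(\sqrt\kappa/\omega)$ messages.

The choice $\nu=\mu$ gives the best statistical term. For $f_i(\mathbf x)=\frac\mu2\|\mathbf x-\mathbf c_i\|^2$ with additive gradient noise, a central server that minimizes the empirical objective over all $nT$ samples has error $\bar\sigma_\tau^2/(2\mu T)$.

The choice $\nu=L$ gives the best latency. In the setting of Theorem 6(a) and for $\lambda\ge L$, it takes $\tilde{\mathcal O}(\sqrt{\lambda/\mu}+\sqrt\kappa/\omega)$ rounds. For comparison, when $L\le\lambda\le L/\delta$ the method of Sadiev et al. (2022) sends a full vector in each of its $\tilde{\mathcal O}(\sqrt{\lambda/\mu})$ rounds.

**Remark 8** (One common model). Let $f:=\frac1n\sum_if_i$ have minimizer $\mathbf x^\star$ and minimum $f^\star$. Let $\zeta^2:=\frac1n\sum_i\|\nabla f_i(\mathbf x^\star)\|^2$. If $\lambda\delta\ge4L$, the mean $\bar{\mathbf x}$ of the columns of any $X$ satisfies
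$$f(\bar{\mathbf x})-f^\star\le2\big(f_\lambda(X)-f_\lambda^\star\big)+\frac{2\zeta^2}{\lambda\delta} \tag{6}$$
(see Appendix E). Also $(K_\tau)_{ii}\le\frac1n+\frac1{1+\tau\delta}$. A polynomially large $\lambda$ therefore recovers the leading term $\mathcal O(\bar\sigma^2/(\mu nT))$ of Choco-SGD, where $\bar\sigma^2=\frac1n\sum_i\sigma_i^2$, with $\tilde{\mathcal O}(\sqrt\kappa/\omega)$ messages. For this limiting case, a single spanning tree would serve as well.

**Conclusion.** On a fixed undirected network, $T$ steps of gossip can be carried out with polylogarithmically many vectors per node, under any contractive compression. Our results are theoretical. They assume synchronous and reliable links, and we have not optimized the constants or the powers of the logarithms. It remains open whether $\tilde{\mathcal O}(\sqrt T+1/\omega)$ rounds are possible when the nodes do not know $W$.

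## A Basic Identities and Inequalities

### A.1 Random Forests

Let $p:=\tau/(1+\tau)$. A random *arrow* at node $i$ says "root" with probability $1-p$ and points to $j$ with probability $pw_{ij}$. An arrow from $i$ to itself is a cycle of length one. Independent arrows, conditioned on forming no cycle, have law $\mathcal F_\tau$. We write $A_U$ for the principal submatrix of $A$ indexed by $U$.

**Matrix-tree theorem.** Independent arrows at the nodes of $U\subseteq[n]$ form no cycle inside $U$ with probability $\det(I-pW)_U$.

**Cycle popping** (Wilson, 1996). Give every node an infinite stack of independent arrows. While the top arrows contain a cycle, remove ("pop") the arrows of that cycle. This process ends almost surely. The popped cycles, with their positions in the stacks, do not depend on the order of popping. The final forest has law $\mathcal F_\tau$.

One admissible order starts at a node $u$, follows the top arrows, and pops each cycle as it closes, until it meets a root arrow. The arrows that then lead from $u$ to the root are never popped. The trajectory is a random walk with transition matrix $W$ that stops with probability $1-p$ before each step. Hence the root of $u$ is distributed as row $u$ of $(1-p)(I-pW)^{-1}=K_\tau$. The number of steps $N_u$ and the depth $h_u$ of $u$ satisfy
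$$h_u\le N_u,\qquad \Pr[N_u\ge x]\le p^x\le e^{-x/(1+\tau)}\quad(x\ge0). \tag{7}$$

### A.2 Determinants

For a positive definite $G$ and disjoint sets $U_i$ with union $U$, Jacobi's identity and Fischer's inequality (Horn and Johnson, 2013) state that
$$\frac{\det(G^{-1})_{[n]\setminus U}}{\det G^{-1}}=\det G_U\le\prod_i\det G_{U_i}. \tag{8}$$

## B Proof of Theorem 3—Convergence of Forest-Gossip

For a random vector or matrix $A$, write $[\![A]\!]:=(\mathbb E\|A\|_F^2)^{1/2}$.

**Lemma 9.** *If $\Phi\sim\mathcal F_\tau$ and $18\eta(1+\tau)\le1$, then for every fixed $Z$,*
$$[\![\operatorname{Avg}_\eta(Z,\Phi)-ZP_\Phi]\!]\le9\eta(1+\tau)\|Z\|_F .$$

*Proof.* First fix $\Phi$. Suppose a random vector $\mathbf a$ satisfies $[\![\mathbf a-\sum_j\mathbf b_j]\!]\le\sum_j(c_j-1)\|\mathbf b_j\|$ for fixed vectors $\mathbf b_j$. Then $[\![\mathbf a]\!]\le\sum_jc_j\|\mathbf b_j\|$. By (3), $Q_\eta(\mathbf a)$ satisfies the same hypothesis with $c_j$ replaced by $(1+\eta)c_j$. Bounds of this form also add when vectors are summed.

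On its way to a node $i$ in the same tree $C$, the term $\mathbf z_j$ is compressed $h_j+h_i$ times. With $\varphi(h):=(1+\eta)^h-1$, the root mean square error at $i$ is therefore at most $|C|^{-1}\sum_{j\in C}\varphi(h_i+h_j)\|\mathbf z_j\|$. We square, apply Jensen's inequality, sum over $i$ and average over $\Phi$:
$$[\![\operatorname{Avg}_\eta(Z,\Phi)-ZP_\Phi]\!]^2\le\sum_j\|\mathbf z_j\|^2\,\mathbb E\,\varphi(h_{i(j)}+h_j)^2,$$
where $i(j)$ is a uniform node in the tree of $j$.

Let $h'_j$ be the tree distance from $j$ to $i(j)$. The root is uniform given the unrooted forest, so $h_j'$ has the same law as $h_j$. Also $h_{i(j)}+h_j\le h_j'+2h_j\le3\max\{h_j,h_j'\}$. Let $c:=3\eta(1+\tau)\le\frac16$, and let $\mathcal E$ be a standard exponential variable. By (7),
$$\mathbb E\,\varphi(h_{i(j)}+h_j)^2\le2\,\mathbb E\,\varphi(3h_j)^2\le2\,\mathbb E(e^{c\mathcal E}-1)^2=\frac{4c^2}{(1-c)(1-2c)}\le9c^2. \qquad∎$$

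*Proof of Theorem 3.* Condition on the state at the start of iteration $s$. Write $R:=R^{(s)}$ and $U:=RK_\tau=XK_\tau-Y^{(s)}$. Let $\tilde V_j$ be the matrices computed in line 5. Let $Z_j,V_j$ be given by (4) with the same forests. Projections and convex combinations do not increase norms, so $\|Z_j\|_F,\|V_j\|_F\le\|R\|_F$.

Put $g_j:=[\![\tilde V_j-V_j]\!]$, $g_{-1}:=0$ and $\beta:=9\eta(1+\tau)=1/(30\ell(1+\tau))$. The forests of level $j$ are independent of the input to that level. Lemma 9 and the triangle inequality therefore give
$$g_j\le g_{j-1}+\beta(\|R\|_F+g_{j-1}).$$
Line 6 adds one more step of this form, because $\eta\le\beta$. As $\ell\ge2$, the update $\Delta:=Y^{(s+1)}-Y^{(s)}$ satisfies
$$[\![\Delta-V_{\ell-1}]\!]\le\big((1+\beta)^{\ell+1}-1\big)\|R\|_F\le3\ell\beta\|R\|_F=\frac{\|R\|_F}{10(1+\tau)} .$$
Now $M\preceq2(1+\tau)I$, and hence $\|R\|_F^2=\|UM\|_F^2\le2(1+\tau)\|U\|_M^2$. It follows that $\mathbb E\|\Delta-V_{\ell-1}\|_M^2\le\frac1{25}\|U\|_M^2$. With Lemma 2,
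$$\mathbb E\|U-\Delta\|_M^2\le\big(\tfrac12+\tfrac15\big)^2\|U\|_M^2\le\tfrac12\|U\|_M^2 .$$
This proves the rate. The second inequality in the theorem holds because $\|XK_\tau\|_M^2=\|X\|_{K_\tau}^2$.

In one iteration a node applies $Q_\eta$ at most $2\ell m+1=\mathcal O(\ell^2)$ times, and each application takes $\mathcal O(\ell/\omega)$ messages. ∎

## C Proof of Theorem 4—Computing All Gossip Iterates

We write $x_+:=\max\{x,0\}$ and apply this function to symmetric matrices through their eigenvalues.

**Lemma 10.** *Let $b\ge1$ and $t\in[7b\tau,14b\tau]$ be integers, with $\tau\ge1$. There is a polynomial $\pi_t$ of degree $\mathcal O(b)$, whose coefficients have absolute sum $e^{\mathcal O(b)}$, such that*
$$\Big|\pi_t\Big(\frac1{1+\tau x}\Big)-(1-x)_+^t\Big|\le2e^{-b}\qquad\text{for all }x\in[0,2].$$

*Proof.* Put $z:=1/(1+\tau x)$ and $a:=1-z$, so that $x=a/(\tau(1-a))$. The function
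$$h(a):=\Big(1-\frac a{\tau(1-a)}\Big)^t$$
is analytic for $|a|<1$. On the circle $|a|=\frac12$ it is bounded by $(1+1/\tau)^t\le e^{14b}$, so its $r$-th Taylor coefficient is at most $e^{14b}2^r$ in absolute value. Its Taylor polynomial $\tilde h$ of degree $22b$ thus satisfies $|\tilde h-h|\le e^{14b}2^{-22b}\le e^{-b}$ on $[0,\frac14]$. The coefficients of $\tilde h$ have absolute sum at most $e^{14b}2^{22b+1}\le e^{30b}$.

Define the polynomial $\chi(a):=\Pr[\operatorname{Bin}(4000b,a)\le750b]$. By Hoeffding's inequality, $1-\chi\le e^{-31b}$ on $[0,\frac18]$ and $\chi\le e^{-31b}$ on $[\frac14,1]$. Set $\pi_t(z):=\tilde h(a)\chi(a)$. Its degree and coefficients are as claimed.

For $a\ge\frac18$ we have $x\ge1/(7\tau)$, so $(1-x)_+^t\le e^{-b}$. For $a\le\frac14$ we have $x\le1$, so $(1-x)_+^t=h(a)$ and
$$|\tilde h\chi-h|\le|\tilde h-h|+(1-\chi)h\le2e^{-b}.$$
For $a\ge\frac14$, both $|\tilde h\chi|$ and $(1-x)^t_+$ are at most $e^{-b}$. ∎

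*Proof of Theorem 4.* Let $b:=\lceil\ln(8/\epsilon)\rceil$. For $t<7b$, run $\tilde X^{(t+1)}:=Q_\eta(\tilde X^{(t)})W$ from $\tilde X^{(0)}:=X$, compressing each column with $\eta=\epsilon/(14b)$. The root mean square error is at most $((1+\eta)^{7b}-1)\|X\|_F\le\epsilon\|X\|_F$. The cost is $\mathcal O(b^2/\omega)$ messages.

The remaining $t\le T$ lie in $\mathcal O(\log T)$ intervals $[7b\tau,14b\tau]$, where $\tau\le T$ is a power of two. For each such $\tau$, set $B_0:=X$ and
$$B_{r+1}:=\text{Forest-Gossip}(B_r,\tau,S)$$
for $r$ up to the degree in Lemma 10. By Theorem 3 and induction,
$$[\![B_r-XK_\tau^r]\!]\le\big((1+2^{-S/2})^r-1\big)\|X\|_F.$$
Take $S=Cb$ for a large enough absolute constant $C$. For any $t$ in the interval, each node combines its columns of the $B_r$ with the coefficients of $\pi_t$. This approximates $X(W_+)^t$ with root mean square error at most $3e^{-b}\|X\|_F$.

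Since $W^t=(W_+)^t+(-1)^t((-W)_+)^t$, it remains to approximate $X((-W)_+)^t$. Let each node simulate its two copies in the gossip matrix
$$W':=\begin{pmatrix}0&W\\W&0\end{pmatrix},$$
with input $[X,-X]$. The first block of $[X,-X](W'_+)^t$ equals $X((-W)_+)^t$, so the same procedure applies. The total error is at most $3(1+\sqrt2)e^{-b}\|X\|_F\le\epsilon\|X\|_F$.

Each interval takes $\mathcal O(b^2)$ iterations of Algorithm 1, and hence $\mathcal O(\omega^{-1}b^2\log^3T)$ messages per node. A single iterate needs only one interval. ∎

## D Proof of Theorem 6—Number of Rounds

### D.1 Short Routes for Random Forests

We construct low-congestion shortcuts in the spirit of Ghaffari and Haeupler (2016). An *upward path* of $\Phi$ follows parent pointers and has at least one edge. The *tails* of a path are all its nodes except the last. We call paths *disjoint* if their sets of tails are disjoint.

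For a list $\mathcal L=((u_1,v_1),\dots,(u_r,v_r))$, let $A_{\mathcal L}$ be the event that $\Phi$ contains disjoint upward paths $\gamma_i$ from $u_i$ to $v_i$. For a function $a$ on ordered pairs of nodes, let $a(\gamma)$ be its sum over the steps of a walk $\gamma$.

The next lemma combines the standard loop expansion of loop-erased walks (Lawler and Limic, 2010, Ch. 9) with the exponential tilting of Davies (1987).

**Lemma 11.** *Let $\vartheta:=(1+\tau)^{-1/2}$, and let $a_1,\dots,a_r\colon[n]^2\to[-1,1]$ be antisymmetric. Then*
$$\mathbb E\Big[\exp\Big(\vartheta\sum_ia_i(\gamma_i)\Big)\mathbf 1_{A_{\mathcal L}}\Big]\le\big(3(1+\tau)\big)^r .$$

*Proof.* Let $G:=(I-pW)^{-1}$. Let $\operatorname{wt}(\gamma)$ be the product of $pw_{xy}$ over the steps $(x,y)$ of $\gamma$. Consider disjoint simple paths $\gamma_i$ with tail sets $U(\gamma_i)$, whose union is $U$. If they belong to $\Phi$, the arrows in $U$ are prescribed, and the other arrows form no cycle inside $[n]\setminus U$. By the matrix-tree theorem and (8),
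$$\Pr[\gamma_1,\dots,\gamma_r\subseteq\Phi]\le\det G_U\prod_i\operatorname{wt}(\gamma_i)\le\prod_i\operatorname{wt}(\gamma_i)\det G_{U(\gamma_i)} .$$
It therefore suffices to show, for one pair $(u,v)$ and one function $a$, that
$$\sum_{\gamma\colon u\to v\text{ simple}}e^{\vartheta a(\gamma)}\operatorname{wt}(\gamma)\det G_{U(\gamma)}\le3(1+\tau). \tag{9}$$

Let $\gamma=(x_0,\dots,x_h)$ and $B_j:=[n]\setminus\{x_0,\dots,x_{j-1}\}$. By (8) and Cramer's rule,
$$\det G_{U(\gamma)}=\prod_{j<h}\frac{\det(I-pW)_{B_{j+1}}}{\det(I-pW)_{B_j}}=\prod_{j<h}\sum_{o}\operatorname{wt}(o),$$
where the $j$-th sum runs over the closed walks $o$ at $x_j$ inside $B_j$, including the empty walk.

Reversing a closed walk preserves its weight and changes the sign of $a(o)$. Since $\cosh\ge1$, each sum is at most $\sum_o\operatorname{wt}(o)e^{\vartheta a(o)}$.

Inserting the closed walks into $\gamma$ produces a walk from $u$ to $v$. This map is injective, because the $j$-th closed walk ends at the last visit to $x_j$. So the left side of (9) is at most $\sum_{h\ge0}(J^h)_{uv}$, where $J_{xy}:=pw_{xy}e^{\vartheta a(x,y)}$.

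We have $p=1-\vartheta^2$ and $\cosh\vartheta\le1+\frac23\vartheta^2$. For an entrywise nonnegative vector $\mathbf y$, this gives
$$\mathbf y^\top J\mathbf y=\sum_{i,j}pw_{ij}\cosh(\vartheta a(i,j))\,y_iy_j\le p\cosh\vartheta\,\|\mathbf y\|^2\le\Big(1-\frac{\vartheta^2}3\Big)\|\mathbf y\|^2 .$$
Any partial sum $\mathbf y$ of $\sum_hJ^h\mathbf e_v$ satisfies $0\le\mathbf y\le\mathbf e_v+J\mathbf y$ entrywise. Taking the inner product with $\mathbf y$ gives $\|\mathbf y\|\le3/\vartheta^2$, which proves (9). ∎

**Lemma 12.** *Let $D:=\sqrt{1+\tau}\,\ln(6n^3(1+\tau))$. With probability at least $1-1/n$, the forest $\Phi\sim\mathcal F_\tau$ has the following property. Every family of disjoint upward paths can be replaced by paths in the network with the same endpoints and length at most $4D$, such that each node is a tail of $\mathcal O(\log n)$ of them.*

*Proof.* Call a list $\mathcal L$ of length $r$ *typical* if $\Pr[A_{\mathcal L}]\ge(2n^3)^{-r}$. The probability that $A_{\mathcal L}$ occurs for some atypical list is at most $\sum_{r\ge1}n^{2r}(2n^3)^{-r}\le1/n$. Fix a forest for which this does not happen. The endpoints of any family of its disjoint upward paths then form a typical list $\mathcal L$, with $r\le n$.

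We now average over *all* forests in $A_{\mathcal L}$ and let opposite directions cancel. Define
$$\phi_i(x,y):=\Pr[(x,y)\in\gamma_i\mid A_{\mathcal L}]-\Pr[(y,x)\in\gamma_i\mid A_{\mathcal L}].$$
This is a unit flow from $u_i$ to $v_i$. With $a_i:=\operatorname{sign}\phi_i$, its length $|\phi_i|:=\sum_{x,y}\phi_i(x,y)_+$ equals $\mathbb E[a_i(\gamma_i)\mid A_{\mathcal L}]$. By Jensen's inequality and Lemma 11,
$$\exp\Big(\vartheta\sum_i|\phi_i|\Big)\le\frac{(3(1+\tau))^r}{\Pr[A_{\mathcal L}]}\le\big(6n^3(1+\tau)\big)^r .$$
So $\sum_i|\phi_i|\le rD$, and at least half of the indices have $|\phi_i|\le2D$.

For each of these indices, decompose $(\phi_i)_+$ into simple paths and cycles, and discard the cycles. This gives a distribution on paths from $u_i$ to $v_i$ with mean length at most $2D$. Condition it on length at most $4D$, which at most doubles probabilities. A node $x$ is then a tail of the $i$-th path with probability at most
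$$2\sum_y\phi_i(x,y)_+\le2\Pr[x\in U(\gamma_i)\mid A_{\mathcal L}].$$
By disjointness, these probabilities sum to at most $2$.

The remaining indices again form a typical list, so we can repeat the construction on them. After at most $1+\log_2n$ repetitions, every pair has a distribution on short paths, and each node has expected load at most $2+2\log_2n$. Draw the paths independently. By Chernoff's inequality and a union bound, all loads are $\mathcal O(\log n)$ with positive probability. ∎

*Proof of Theorem 6(a).* Suppose $\Phi$ has the property in Lemma 12. We use tree contraction (Miller and Reif, 1985). At first all nodes are *active*. The active parent of a node is its nearest active ancestor.

At least half of the active non-root nodes have at most one active child. Split these nodes by the parity of their depth in the active forest, and take the larger class. In one phase, each node of this class sends its partial sum to its active parent and becomes inactive. After $\mathcal O(\log n)$ phases only the roots remain, and they hold the sums of their trees.

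The upward paths from active nodes to their active parents are always disjoint. Indeed, removing a leaf deletes one path, and removing a node with one child joins two. So in each phase we can use the routes of Lemma 12, with node load $C=\mathcal O(\log n)$. The routes depend only on $W$ and $\Phi$, so every node can determine them.

Group the rounds into frames of $C+1$ rounds. In each frame, every node forwards one block for each route through it. A phase then ends after $\mathcal O(D+1/\omega)$ frames.

To distribute the averages, run the phases backwards. A node at which many routes end sends the same vector along all of them, so one broadcast per block suffices. In total this takes $\mathcal O(\log^2n\,(D+1/\omega))$ rounds and $\mathcal O(\omega^{-1}\log^2n)$ messages per node.

If the property fails, pipeline along the trees themselves in $\mathcal O(n+1/\omega)$ rounds. This has probability at most $1/n$, so the bound on the expectation is unchanged. ∎

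### D.2 Sampling Forests with Local Knowledge

*Proof of Theorem 6(b).* We pop cycles in parallel. The *stamp* of a node is the pair (round of its last draw, its index), and stamps are ordered lexicographically. Every node holds a *label*, consisting of a stamp and a counter. Arrows are drawn at the end of a round, and a node that draws resets its label to (own stamp, 0).

In each round, a non-root node reads the label $(\varsigma,h)$ of the node it points to.

- If $\varsigma$ exceeds the stamp in its own label, it adopts the label $(\varsigma,h+1)$.
- If $\varsigma$ is its own current stamp, seen for the first time, it sends an order $h$ steps along the arrows. It and the recipients redraw together $h+1$ rounds later.

*Only cycles are popped.* Assume this has been true so far, and let node $i$ read its own stamp. The stamp reached it through nodes $i_1,\dots,i_h$, each of which pointed to its predecessor when it adopted the stamp. A node whose arrows lead to $i$ can be popped only together with $i$. So all these arrows are unchanged, and they form a cycle of length $h+1$ with the arrow of $i$. Each $i_j$ adopted the stamp after its own last draw. Hence $i$ has the largest stamp on the cycle and is the only node on it to issue an order.

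*Every cycle is popped quickly.* When a cycle $C$ forms, the largest label on it is the fresh stamp of one of its nodes. Nodes on $C$ read only from $C$, so this stamp returns to its owner after $|C|$ rounds. The cycle is popped within $2|C|$ rounds of forming.

*Total time.* Let $C_r$ be the last cycle popped. Unless it was present initially, it formed when a cycle $C_{r-1}$ sharing a node with it was popped. Continue backwards to an initial cycle $C_1$. The total time is at most $2\sum_j|C_j|$.

Choose $u\in C_r$ and consider the walk from $u$ of Appendix A.1, on the same stacks. This walk pops $C_r$, because the arrow of $u$ never changes after the walk. It also pops $C_{r-1},\dots,C_1$, because each $C_{j-1}$ lies above $C_j$ in a common stack. Every popped arrow is a step of the walk, so $\sum_j|C_j|\le N_u$.

By (7), $\max_uN_u\le H$ with probability at least $1-\alpha$. The forest is then complete after $2H$ rounds and has depth at most $H$. The nodes announce their parents, count the tree sizes, and pipeline the blocks up and down the trees in $\mathcal O(H+1/\omega)$ further rounds. Labels, orders and sizes take $\mathcal O(\log(nH))$ bits.

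Finally, the protocol of Theorem 4 consists of polylogarithmically many vector broadcasts and forest averages with parameters at most $T$. This gives the last claim of Theorem 6. ∎

## E Proof of Theorem 7—Convergence of Forest-SGD

In this proof, matrices carry the inner product $\langle A,B\rangle:=\frac1n\operatorname{tr}(AMB^\top)$ and its norm $\|\cdot\|$. Since $\mu\le\nu\le L$, we have
$$\mu M\preceq\mu I+\lambda\Lambda,\qquad LI+\lambda\Lambda\preceq LM.$$
So $f_\lambda$ is $\mu$-strongly convex and $L$-smooth in this geometry. Let $X^\star$ be its minimizer, and define
$$\Psi(X,Z):=f_\lambda(X)-f_\lambda^\star+\frac\mu2\|Z-X^\star\|^2 .$$

Condition on $(X,Z)=(X^{(s)},Z^{(s)})$, and let $\nabla$ be the gradient of $f_\lambda$ at $Y$ in this geometry. The exact direction $D_0:=[\mathbf g_1,\dots,\mathbf g_n]K_\tau$ has mean $\nabla$. By independence across nodes, its variance is at most $v:=\bar\sigma_\tau^2/b_s$.

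**Exact step.** Let $(X_0,Z_0)$ result from lines 6–7 with $D_0$ in place of $D$. Smoothness gives
$$\mathbb Ef_\lambda(X_0)\le f_\lambda(Y)-\frac{\|\nabla\|^2}{2L}+\frac v{2L}.$$
Using $\theta^2/\mu=1/L$ and $\theta(Z-Y)=Y-X$, we also have
$$\begin{aligned}\frac\mu2\mathbb E\|Z_0-X^\star\|^2\le{}&\frac{(1-\theta)\mu}2\|Z-X^\star\|^2+\frac{\|\nabla\|^2+v}{2L}+(1-\theta)\langle\nabla,X-Y\rangle\\&+\theta\Big(\langle\nabla,X^\star-Y\rangle+\frac\mu2\|Y-X^\star\|^2\Big).\end{aligned}$$
By convexity, $\langle\nabla,X-Y\rangle\le f_\lambda(X)-f_\lambda(Y)$. By strong convexity, the last bracket is at most $f_\lambda^\star-f_\lambda(Y)$. Adding the two estimates gives
$$\mathbb E\Psi(X_0,Z_0)\le(1-\theta)\Psi(X,Z)+\frac vL. \tag{10}$$

**Inexact step.** Let $E:=D-D_0$. Smoothness and $\|\nabla f_\lambda\|^2\le2L(f_\lambda-f_\lambda^\star)$ show that $\sqrt{f_\lambda-f_\lambda^\star}$ is $\sqrt{L/2}$-Lipschitz. So the true next value $\Psi^+:=\Psi(X^{(s+1)},Z^{(s+1)})$ satisfies $\sqrt{\Psi^+}\le\sqrt{\Psi(X_0,Z_0)}+\|E\|/\sqrt L$. Consequently,
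$$\Psi^+\le\Big(1+\frac\theta4\Big)\Psi(X_0,Z_0)+\frac{5\|E\|^2}{\theta L}. \tag{11}$$
As $Y$ is a convex combination of $X$ and $Z$, we have $\|\nabla\|^2\le2L(f_\lambda(Y)-f_\lambda^\star)\le2L\kappa\Psi(X,Z)$. By Theorem 3,
$$\mathbb E\|E\|^2\le2^{-S}\,\mathbb E\|D_0\|^2\le\frac{2L\kappa\Psi(X,Z)+v}{40\kappa^2}.$$
Inserting this and (10) into (11) yields
$$\mathbb E\Psi^+\le\Big(1-\frac\theta2\Big)\Psi(X,Z)+\frac{2\bar\sigma_\tau^2}{Lb_s}.$$

**Summation.** Initially $\Psi\le2(f_\lambda(X^{(0)})-f_\lambda^\star)$. Since $1-\frac\theta2\le(1-\frac\theta4)^2$, the noise terms add up to at most
$$\frac{16\bar\sigma_\tau^2}{L\theta T}\sum_{j\ge0}\Big(1-\frac\theta4\Big)^j=\frac{64\bar\sigma_\tau^2}{\mu T}.$$
This proves the rate. The number of samples is $\sum_sb_s\le T/2+N\le T$, and the message count follows from Theorem 3. ∎

*Proof of (6).* We use convexity of the $f_i$ and $\|X\|_\Lambda^2\ge\delta\sum_i\|\mathbf x_i-\bar{\mathbf x}\|^2$, and minimize over each $\mathbf x_i-\bar{\mathbf x}$:
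$$f_\lambda(X)\ge f(\bar{\mathbf x})-\frac1{2\lambda\delta n}\sum_i\|\nabla f_i(\bar{\mathbf x})\|^2 .$$
Smoothness and convexity give $\frac1n\sum_i\|\nabla f_i(\bar{\mathbf x})\|^2\le2\zeta^2+4L(f(\bar{\mathbf x})-f^\star)$. For $\lambda\delta\ge4L$, it follows that
$$f_\lambda(X)-f^\star\ge\frac12\big(f(\bar{\mathbf x})-f^\star\big)-\frac{\zeta^2}{\lambda\delta}.$$
Since $f_\lambda^\star\le f^\star$, this implies (6). ∎
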